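# Redundancy Breaks the Curse of Dimensionality: Solving Nonconvex $L_1$ Problems Globally with Noisy SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

The *spred* method of Ziyin and Wang replaces an $L_1$ penalty by weight decay on a product of two parameters. This creates no new local minima, but it does not tell us whether SGD solves the problem. We show that SGD with Gaussian noise can need $e^{\Omega(\sqrt d)}$ steps on the *spred* objective with $d$ sparse parameters. We then add one more redundant parameter, which leaves the stationary points unchanged. On the new objective, the last iterate of noisy SGD is a global minimizer, to any fixed accuracy, after polynomially many steps. This holds for every bounded smooth loss. It follows from a stronger theorem: after $d^{O(\ell)}$ steps, the iterate cannot be improved by exchanging $\ell$ features across a low barrier. As a consequence, a two-layer network trained end to end performs nonlinear feature selection from $O(\log d)$ samples under any bounded input distribution. It recovers the exact support of every sparse Boolean target of leap $\ell$ in $d^{O(\ell)}$ steps. For plain products, $\Theta(\log d)$ factors are necessary and sufficient for a polynomial-time global guarantee.

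## 1 Introduction

The lasso has two basic guarantees. Its objective can be minimized globally in polynomial time, and its sample size grows only logarithmically with the number $d$ of features. Ziyin and Wang (2023) sought to bring the method to deep learning. They wrote each penalized parameter as a product, proved that weight decay on the factors reproduces the local minima of the $L_1$ objective, and trained the factors with SGD. The method works well for gene selection and network compression.

An equivalence of local minima yields neither guarantee. A nonconvex $L_1$ objective has bad local minima of its own. Gaussian noise eventually escapes them, but the general bounds on the time required are exponential in $d$.

Our main contribution is to prove both guarantees for noisy SGD on a redundant parametrization. A reparametrization determines the volume assigned to each model as well as the minima, and we can change the volumes while keeping the minima. We obtain four results.

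1. After $d^{O(\ell)}$ steps, the last iterate is optimal among the models reachable by exchanging $\ell$ features and crossing a low barrier (Theorem 2). The exponent does not depend on how many features the model uses.
2. For any bounded smooth loss, the last iterate is an $\varepsilon$-global minimizer of the $L_1$ objective after $d^{O(1/\varepsilon^2)}$ steps. The underlying best-subset guarantee has an exponent that is optimal up to a constant factor (Theorem 3).
3. Products of $o(\log d)$ factors, including *spred* itself, can need superpolynomial time. Products of $O(\log d)$ factors suffice (Theorem 4).
4. A jointly trained two-layer network selects features from $O(\log d)$ samples, with no independence, incoherence or genericity assumption (Theorem 5).

## 2 Related Works

**Redundant Parametrization.** The product trick goes back to Grandvalet (1998), Hoff (2017) and Poon and Peyré (2021). Ziyin and Wang (2023) treat nonconvex losses. Later work covers general smooth lifts (Levin et al., 2024), local convergence rates (Ouyang et al., 2024), deeper products (Kolb et al., 2025) and adaptive learning rates (Xu et al., 2026). To our knowledge, none of it gives a global guarantee for a general nonconvex loss.

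**Global Optimization.** The bounds of Raginsky et al. (2017) for noisy SGD are exponential in the dimension in general, as is the number of particles in Chizat (2022). Recent results for nonsmooth objectives concern stationary points (Lai and Song, 2025; Chzhen and Schechtman, 2026). Enumerating sparse supports is a known approximation scheme on $L_1$ balls, by Maurey's argument (Pisier, 1981; Barman, 2015). Our point is that a gradient method achieves such a guarantee on one fixed smooth objective.

**Gates and Sparse Priors.** Trainable gates are used by Louizos et al. (2018) and Yamada et al. (2020). Our gate induces a spike-and-slab prior close to the neuronized priors of Shin and Liu (2022). Dalalyan and Tsybakov (2012) and Bellec et al. (2018) combine sparsity with Langevin dynamics and study the stationary law. Yang et al. (2016) prove rapid mixing of a discrete chain for sparse linear regression.

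**Nonlinear Feature Selection.** Dinh and Ho (2020) prove selection consistency for global minimizers of penalized networks. Abbe et al. (2022) show that layer-wise SGD learns generic staircase functions from $O(d)$ samples. Abbe et al. (2023) introduce the *leap*, conjecture that it governs the running time of SGD, and prove this for a class of targets and a modified algorithm. Edelman et al. (2023) trade samples for width on sparse parities. Ruan et al. (2021) and Zhu et al. (2025) analyze kernel methods with learned feature weights. For gated networks, our result combines joint training, arbitrary sparse targets, time $d^{O(\text{leap})}$ and $O(\log d)$ samples.

**Techniques.** We use Fisher information to study a chain that has not mixed, following Balasubramanian et al. (2022) and Liu et al. (2024). The path argument is in the style of Holley et al. (1989). The density bound in Lemma 1 is the device of Harel et al. (2025), and Lemma 3 is a form of the interpolation argument of Stein (1970). The discretization follows Dalalyan (2017) and Das et al. (2023).

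## 3 Algorithm and Theory

We define the parametrization first and then state what SGD finds. Proofs are in Appendix A.

### 3.1 Landscape of the Gated Parametrization

Let $V=(V_0,V_1,\dots,V_d)$, where $V_0\in\mathbb R^p$ holds the dense parameters and each $V_i\in\mathbb R^m$, $i\ge1$, is a sparse group. Write $|\cdot|$ for the Euclidean norm, and set
$$\operatorname{supp}V=\{i\ge1:V_i\ne0\},\qquad \|V\|_0=|\operatorname{supp}V|,\qquad \|V\|_1=\sum_{i\ge0}|V_i|.$$
The objective is
$$F(V)=L(V)+\kappa|V_0|^2+2\kappa\sum_{i=1}^d|V_i|.\tag{1}$$
The ordinary $L_1$ penalty is the case $m=1$, $p=0$.

**Assumption 1.** The loss $L$ is smooth, $L\ge0$ and $L(0)\le1$. Each first and second partial derivative is at most $M(1+\|V\|_1)^q$ in absolute value. The stochastic gradients of $L$ are conditionally unbiased, and their entries obey the same bound.

Fix a smooth even *gate* $\chi$ that equals $1$ on $[-\frac12,\frac12]$, is nonincreasing on $[0,\infty)$, is positive on $(-1,1)$ and vanishes elsewhere. Given $\lambda\in(0,1]$, put
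$$\beta=\frac{\log d}{\lambda},\qquad \kappa_0=\frac1{2\beta d^4}.$$
The trainable parameters are $\theta=(V_0,(u_i,W_i,z_i)_{i\le d})$, with $u_i,z_i\in\mathbb R$ and $W_i\in\mathbb R^m$. We set $V_i=\chi(z_i)u_iW_i$ and train
$$H(\theta)=L(V)+\kappa|V_0|^2+\sum_{i=1}^dP_i,\qquad P_i=\kappa(u_i^2+|W_i|^2)+\kappa_0z_i^2.\tag{2}$$
Setting $z=0$ gives the *spred* objective $L_{sr}$.

**Theorem 1.** *Every stationary point of $H$ has $z=0$, and $H=L_{sr}+\kappa_0|z|^2$ whenever $\max_i|z_i|\le\frac12$. Hence $H$ and $L_{sr}$ have the same stationary points, strict saddles, local minima and global minima.*

The equivalence with the $L_1$ penalty proved by Ziyin and Wang therefore carries over.

> **Algorithm 1: gated *spred***
>
> **Input:** a loss $L$, numbers $\kappa,\lambda$, and an integer $\ell\ge1$.
>
> Set $\eta=d^{-4\ell-17}$ and $N=d^{8\ell+24}$.
>
> Draw $\theta_0$ from the centered Gaussian law $\gamma\propto e^{-\beta(H-L)}$.
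>
> For $k<N$, set $\theta_{k+1}=\theta_k-\eta\,\widehat\nabla H(\theta_k)+\sqrt{2\eta/\beta}\,\xi_k$.
>
> **Output:** $V=V(\theta_N)$.

Here $\widehat\nabla H$ is the backpropagated stochastic gradient, and the $\xi_k$ are independent standard Gaussian vectors. Batch size one is allowed.

Throughout, $m,p,M,q,\kappa,\lambda,\ell$ and $\chi$ are fixed while $d$ grows. Constants $C,c>0$ depend only on the fixed quantities. *With high probability* means with probability at least $1-Cd^{-c}$.

### 3.2 What SGD Finds

**Theorem 2.** *Under Assumption 1, the following holds with high probability. The output $V$ and its support $A$ satisfy $F(V)+\lambda|A|\le8$. Moreover, let $A'$ and $V'$ be any set and point such that*

- *$|A\triangle A'|\le\ell$ and $\operatorname{supp}V'\subseteq A'$;*
- *some continuous path from $V$ to $V'$, supported in $A\cup A'$, satisfies $F\le F(V)+\ell\lambda$ throughout.*

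*Then*
$$F(V)+\lambda|A\setminus A'|\le F(V')+2\lambda|A'\setminus A|+\frac\lambda2.\tag{3}$$

The path may move all active and dense parameters, and it may have any length. The theorem thus covers plateaus, degenerate saddles and shallow local minima.

The coefficients in (3) come from volume. A given gate is open with probability about $d^{-2}=e^{-2\lambda\beta}$, so opening it costs $2\lambda$. Closing one returns only $\lambda$, because any of $d$ gates could have been the open one.

When $\ell$ is of order $1/\lambda$, every relevant competitor is reachable.

**Theorem 3.** *(a) Suppose that Assumption 1 holds and $L\le1$. Take $\ell=\lceil9/\lambda\rceil$, so that $N\le d^{104/\lambda}$. With high probability,*
$$F(V)+\lambda\|V\|_0\le\inf_{V'}\big\{F(V')+2\lambda\|V'\|_0\big\}+\frac\lambda2.\tag{4}$$
*The right side is at most $\min F+C_0\sqrt\lambda$, where $C_0$ depends only on $m,p,M,q,\kappa$.*

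*(b) Let $\lambda\le\frac18$, $s=\lfloor1/(8\lambda)\rfloor$ and $\kappa=1/(8s)$. Take $m=1$, $p=q=0$ and a suitable absolute constant $M$. Suppose a randomized algorithm queries $L$ and its derivatives and achieves (4) with probability at least $\frac12$ for every loss as in (a). Then it needs at least $\frac12\binom ds-1$ queries in the worst case.*

Choosing $\lambda=(\varepsilon/C_0)^2$ gives an $\varepsilon$-global minimizer of (1) with $O(\varepsilon^{-2})$ nonzero groups. No thresholding or selection among iterates is involved.

### 3.3 How Much Redundancy Is Needed

Consider instead plain products $V_i=\prod_{j=1}^Du_{ij}$, with $m=1$, $p=0$ and objective $L(V)+\kappa|u|^2$. The case $D=2$ is *spred*. Larger $D$ gives the deep weight factorization of Kolb et al. (2025).

**Theorem 4.** *(a) Let $L(V)=1-\chi(4|V-e_1|^2)$, where $e_1$ is the first coordinate vector. Run gradient descent with isotropic Gaussian noise from a centered isotropic Gaussian initialization. Allow any deterministic schedules for the step size, weight decay and noise level. The probability of reaching $L<1$ within $N$ steps is at most*
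$$(N+1)\Big(C_1e^{-c_1d}+e^{D-c_1Dd^{1/D}}\Big),$$
*where $C_1,c_1>0$ are absolute constants.*

*(b) Suppose that Assumption 1 holds with $q=0$ and $L\le1$, and fix $B>0$. Take $D=\lceil3\log_2d\rceil$ and $\kappa=2/\beta$. Use the initialization and update of Algorithm 1. There are an absolute constant $C_2$, a step size and an $N\le d^{C_2/\lambda}$ such that, with high probability,*
$$L(V)\le\inf_{\|V'\|_\infty\le B}\big\{L(V')+C_2\lambda(\|V'\|_0+1)\big\},$$
*and at most $C_2/\lambda$ entries of $V$ exceed $d^{-3/2}$ in absolute value.*

In (a), the one-sparse point $e_1$ has zero loss. Yet *spred* needs $e^{\Omega(\sqrt d)}$ steps to make any progress, and every $D=o(\log d)$ needs superpolynomially many. Theorems 1, 3 and 4 therefore separate two objectives that have identical stationary points.

## 4 Applications

### 4.1 Nonlinear Feature Selection

Let $(x,y)$ have any distribution on $[-1,1]^d\times[-1,1]$, and write $R(f)=\mathbb E(y-f(x))^2$. Consider the network
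$$f_V(x)=\sum_{j=1}^ma_j\tanh\Big(b_j+\sum_{i=1}^dV_{ij}x_i\Big),\qquad V_0=(a,b).$$
Let $L$ be its mean squared error on $n$ independent samples. Algorithm 1 then trains an ordinary two-layer network on the masked input $u\odot\chi(z)\odot x$.

**Theorem 5.** *Fix $\lambda,\ell$ and $\Lambda>0$. Take $\kappa$ sufficiently small and then $m$ sufficiently large, independently of $d$ and of the distribution. If $n\ge C\log d$, the following holds with high probability for the output $V$ and its support $A$. For every $A'$ with $|A\triangle A'|\le\ell$ and every $\Lambda$-Lipschitz function $g:[-1,1]^{A'}\to[-1,1]$,*
$$R(f_V)+\lambda|A\setminus A'|\le R(g)+2\lambda|A'\setminus A|+\frac{3\lambda}4.\tag{5}$$

For exact recovery, suppose $x\in\{-1,0,1\}^d$ and $\mathbb E[y\mid x]=f^*(x_S)$. Write $R(A)$ for the risk of $\mathbb E[y\mid x_A]$. Say that the distribution has *leap at most $\ell$ with gap $\Delta$* if every $A\not\supseteq S$ admits a set $J$ with
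$$|J|\le\ell,\qquad R(A\cup J)\le R(A)-\Delta.$$

**Corollary 1.** *For such a distribution, take $\Lambda=2$ and $\lambda\le\Delta/(3\ell)$ in Theorem 5. With high probability, $A=S$ and $R(f_V)\le R(f^*)+\lambda$.*

**Example 1** (Boolean targets). Let $x$ be uniform on $\{\pm1\}^d$. In the sense of Abbe et al. (2023), $f^*$ has leap at most $\ell$ if its Fourier supports can be ordered so that each adds at most $\ell$ new coordinates. Let $S$ be their union. If $A\not\supseteq S$, the first support $T\not\subseteq A$ has $|T\setminus A|\le\ell$, and adding it lowers the risk by at least $\hat f^*(T)^2$. So the corollary applies, with $\Delta$ the smallest nonzero squared coefficient.

**Example 2** (staircases). The target $(x_1+x_1x_2+\dots+x_1\cdots x_s)/s$ has leap one. For every fixed $s$, it is recovered from $O(\log d)$ samples in a number of steps whose exponent does not depend on $s$. Exhaustive search examines $\binom ds$ supports.

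Order $\log d$ samples are needed even to identify a single Boolean feature. Correlational statistical query algorithms need $d^{\Omega(\ell)}$ resources for leap $\ell$ (Abbe et al., 2023).

### 4.2 Neural Network Compression

Consider a fully connected network of fixed depth and arbitrary widths, with $d$ weights and biases in total. Use $\tanh$ at every unit, including the output. Let inputs and labels lie in $[-1,1]$, use the loss $(y-f)^2/4$, and gate each parameter separately.

**Corollary 2.** *Fix $\kappa$ and $\varepsilon$. From $O(\log d)$ samples and in $d^{O(1/\varepsilon^2)}$ steps, Algorithm 1 returns, with high probability, a network with $O(\varepsilon^{-2})$ nonzero parameters. Its $L_1$-penalized population risk is within $\varepsilon$ of the global minimum.*

## 5 Discussion

Preserving local minima does not make a reparametrization efficient for noisy SGD. Sparse models must also occupy a polynomial fraction of the Gaussian volume. One gate provides this while preserving the $L_1$ objective exactly, and a product of logarithmically many factors provides it for an $L_0$-type objective.

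These are complexity statements. The polynomial exponents are large, and the constants can grow very quickly with the accuracy and the number of relevant features. The proofs need injected Gaussian noise and smooth losses. They do not settle the leap conjecture for ungated networks. Whether minibatch noise alone gives similar guarantees remains open.

## A Proofs

We may assume that $d$ is large.

### A.1 Proof of Theorem 1

Let $g_i=\nabla_{V_i}L$. Stationarity in $u_i$ and $z_i$ gives
$$\chi(z_i)\,W_i\cdot g_i+2\kappa u_i=0,\qquad \chi'(z_i)\,u_iW_i\cdot g_i+2\kappa_0z_i=0.$$
If $\chi(z_i)=0$, then $\chi'(z_i)=0$ and so $z_i=0$, a contradiction. Hence we may eliminate $W_i\cdot g_i$ to get
$$\kappa_0z_i^2=\kappa u_i^2\,\frac{z_i\chi'(z_i)}{\chi(z_i)}\le0.$$
Thus $z=0$. The other claims follow from $\chi=1$ near zero and coercivity of both objectives. $\square$

### A.2 Proof of Theorem 2

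We first study the diffusion
$$d\theta_t=-\nabla H(\theta_t)\,dt+\sqrt{2/\beta}\,dB_t.$$
Its invariant law is $\pi=e^{-\beta L}\gamma/\mathcal Z$, where $\mathcal Z=\int e^{-\beta L}d\gamma\le1$.

We use the following standard facts (Bakry et al., 2014). Since $H$ is smooth and $\pi$ is finite, the diffusion does not explode. Its Markov semigroup is generated by a nonpositive self-adjoint operator on $L^2(\pi)$. If the initial law is $h_0\pi$ with $h_0$ bounded, the law at time $t>0$ is $\rho_t=h_t\pi$, where $h_t$ is smooth, positive and at most $\sup h_0$. Finally,
$$\frac4\beta\int_0^\infty\!\!\int|\nabla\sqrt{h_t}|^2\,d\pi\,dt\le\int h_0\log h_0\,d\pi.\tag{6}$$

Let $A(\theta)=\{i:|z_i|<1\}$ be the set of open gates. It equals $\operatorname{supp}V(\theta)$ for almost every $\theta$. Under $\gamma$, the variable $z_i$ has variance $d^4$, so each gate is open with probability at most $d^{-2}$.

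Choose a constant $r_0>0$ such that $L\le2$ when all gates are closed and $|V_0|\le r_0$. This event has high probability under $\gamma$. Let $\rho_0$ be $\gamma$ conditioned on it. It suffices to prove the theorem for the initial law $\rho_0$, for which
$$h_t\le\sup h_0\le2\mathcal Ze^{2\beta}.\tag{7}$$

Define
$$E(\theta)=L(V)+\kappa|V_0|^2+\kappa\sum_{i\in A(\theta)}(u_i^2+|W_i|^2),$$
$$G_a=\Big\{\theta:\ E(\theta)+\lambda|A(\theta)|\le a,\ \max_iP_i\le a\Big\}.$$
Note that $E(\theta)\ge F(V(\theta))$.

**Lemma 1.** *For all $t\ge0$ and $a>0$, we have $\rho_t(G_a^c)\le Cd\,e^{2\beta-a\beta/2}$.*

*Proof.* By (7), $\rho_t\le2e^{2\beta-\beta L}\gamma$. Using $L\ge0$, $e^{\beta\lambda}=d$ and independence under $\gamma$,
$$\int e^{\beta(E+\lambda|A|)/2}d\rho_t\le2e^{2\beta}\,2^{p/2}\big(1+2^{(m+1)/2}d^{-3/2}\big)^d\le Ce^{2\beta}.$$
Similarly, $\int e^{\beta P_i/2}d\rho_t\le Ce^{2\beta}$. Apply Markov's inequality and a union bound. $\square$

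The next lemma is the main step.

**Lemma 2.** *There is a Borel set $\mathcal B$ that contains almost every $\theta\in G_8$ at which the conclusion of Theorem 2 fails, and that satisfies*
$$\int_{\mathcal B}\psi^2d\pi\le Cd^{-1/4}\int\psi^2d\pi+Cd^{4\ell+5}\int|\nabla\psi|^2d\pi$$
*for every smooth $\psi$.*

*Proof.* We cover the bad points by cells and move each cell to a region of much larger measure.

**Cells.** Take sets $A,A'$ with $|A|\le8/\lambda$ and $|A\triangle A'|\le\ell$. Put $I=A\cup A'$ and $J=A'\setminus A$, and consider the coordinates
$$\omega(\theta)=\big(V_0,\ (u_i,W_i)_{i\in I},\ (z_i)_{i\in A}\big).$$
There are at most $C$ of them. They are bounded by $C$ on $G_8\cap\{A(\theta)=A\}$.

Partition $\omega$-space by a grid of cubes of diameter $r$, where the constant $r\le\frac12$ is chosen below. A *cell*, labeled by $(A,A',Q)$ for a cube $Q$, is the set
$$\{\theta\in G_8:\ A(\theta)=A,\ \omega(\theta)\in Q\}.$$
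Each pair $(A,A')$ has at most $C$ nonempty cells.

Call a cell *bad* if it contains a point $\theta^\circ$ such that $V^\circ=V(\theta^\circ)$ has support $A$ and violates (3) for this $A'$ and some admissible $V'$. For each bad cell, fix such a point and its path. Let $\mathcal B$ be the union of the bad cells.

**Moving a cell.** We define affine maps $\Phi_\tau$, $0\le\tau\le4$, in four stages of unit duration, with $\Phi_0$ the identity. In stages 1 and 3 we describe the motion of $\theta^\circ$, and the whole cell is translated with it.

1. For $i\in J$, shrink $(u_i,W_i)$ to zero. For $i\in A$, move $z_i$ to zero while keeping $\chi(z_i)u_i$ fixed. Then rescale $u_i$ and $W_i$ reciprocally until $|u_i|=|W_i|$. At the reference point, $V$ is constant and $H$ does not increase. Each coordinate is bounded and monotone during each operation, so the path has length at most $C$.

2. For $i\in J$, multiply $z_i$ by a factor decreasing from $1$ to $(8d^2\sqrt\beta)^{-1}$. On $G_8$ we have $|z_i|\le\sqrt{8/\kappa_0}=4d^2\sqrt\beta$. These gates therefore end with $\chi(z_i)=1$.

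3. Follow the path from $V^\circ$ to $V'$, using the continuous lift $u_i=\pm\sqrt{|V_i|}$, $W_i=V_i/u_i$. The signs are fixed, and $W_i=0$ when $V_i=0$. The lift stays in a bounded set because $F\le8+\ell$. It meets at most $C$ closed grid cubes of diameter $r$ in these coordinates. Replace it by a polygonal path in their union that has the same endpoints and uses each cube at most once. This path has length at most $C$ and stays within $r$ of the lift.

4. For $i\in A\setminus A'$, multiply $z_i$ by a factor increasing from $1$ to $d^2$. The reference point has $u_i=0$ and $W_i=0$ for these indices.

Parametrize each stage at constant speed. Every point of the cell then moves at speed at most $Cd^2\sqrt\beta$.

**Energy.** For $\theta$ in the cell,
$$\|V(\Phi_\tau\theta)-V(\Phi_\tau\theta^\circ)\|_1\le Cr.$$
Indeed, gates outside $I$ stay closed. While a gate variable is being dilated, $|u_iW_i|\le r^2$. At all other times the gate values of the two points differ by at most $Cr$, and their coordinates $V_0,u_i,W_i$, $i\in I$, differ by at most $r$.

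The terms $P_i$ with $i\notin I$ are unchanged. The terms $\kappa_0z_i^2$ do not increase for $i\in J$, and they are at most $\kappa_0d^4=1/(2\beta)$ for $i\in A$. On the balanced lift, the remaining terms of $H$ sum to $F$. Since $E(\theta^\circ)\ge F(V^\circ)$, we get
$$H(\Phi_\tau\theta)-H(\theta)\le\ell\lambda+C'r+C'/\beta,\tag{8}$$
$$H(\Phi_4\theta)-H(\theta)\le F(V')-F(V^\circ)+C'r+C'/\beta.\tag{9}$$
Here $C'$ does not depend on $r$. Fix $r$ so that $C'r\le\lambda/8$.

**Change of measure.** Push the restriction of $\pi$ to the cell forward by $\Phi_\tau$. Its density with respect to $\pi$, at the point $\Phi_\tau\theta$, is
$$\frac{e^{\beta(H(\Phi_\tau\theta)-H(\theta))}}{\det\nabla\Phi_\tau}.$$
The determinant is always at least $(8d^2\sqrt\beta)^{-\ell}$. By (8), the density is at most
$$C\beta^{\ell/2}d^{3\ell+1/8}.\tag{10}$$

Let $j=|A\setminus A'|$. At $\tau=4$ the determinant is $(8d^2\sqrt\beta)^{-|J|}d^{2j}$. The failure of (3) says that $F(V')-F(V^\circ)<\lambda(j-2|J|-\frac12)$. By (9), the final density is at most
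$$C\beta^{\ell/2}d^{-j-3/8}.\tag{11}$$

**Overlap.** If $\vartheta$ lies in the image of a cell under $\Phi_\tau$, then
$$A\cap A'\subseteq A(\vartheta)\subseteq A\cup A'.$$
For the first inclusion during stage 1, note that each $z_i$, $i\in A$, moves monotonically from a point of $(-1,1)$ to a point of $[-r,r]$.

In particular $|A(\vartheta)|\le C$. Given $\vartheta$ and $\tau$, there are at most $C$ choices of $A\cap A'$, and at most $Cd^\ell$ choices of the pair $(A\setminus A',J)$. So $\vartheta$ lies in at most $Cd^\ell$ images. At $\tau=4$ we also have $A'\subseteq A(\vartheta)$. Then, for each $j$, it lies in at most $Cd^j$ images of cells with $|A\setminus A'|=j$.

**Summation.** On a bad cell, Cauchy–Schwarz gives
$$\psi(\theta)^2\le2\psi(\Phi_4\theta)^2+Cd^4\beta\int_0^4|\nabla\psi(\Phi_\tau\theta)|^2d\tau.$$
Integrate against $\pi$ and sum over the bad cells. By (10), (11) and the overlap bounds,
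$$\int_{\mathcal B}\psi^2d\pi\le C\beta^{\ell/2}d^{-3/8}\int\psi^2d\pi+C\beta^{1+\ell/2}d^{4\ell+4+1/8}\int|\nabla\psi|^2d\pi.$$
Since $\beta=O(\log d)$, the lemma follows. $\square$

The next lemma passes from a typical time to the final time.

**Lemma 3.** *For every Borel set $\mathcal S$ and $t>0$, we have $|\frac d{dt}\rho_t(\mathcal S)|\le C\beta/t$.*

*Proof.* By the spectral theorem, $\varphi(t)=\rho_t(\mathcal S)$ extends holomorphically to $\operatorname{Re}t>0$. There $|\varphi|\le\|h_0\|_{L^2(\pi)}\le\sqrt2e^\beta$, by (7). On the positive axis, $|\varphi|\le1$. The three-lines theorem in the variable $\log t$ gives
$$|\varphi(t)|\le(\sqrt2e^\beta)^{2|\arg t|/\pi}.$$
Thus $|\varphi|\le C$ in the sector $|\arg t|\le1/\beta$. Apply Cauchy's estimate on the disc of radius $t/(2\beta)$ about $t$. $\square$

**Lemma 4.** *Let $H$ be any smooth objective whose diffusion does not explode. Let $\Gamma\ge2$ bound the dimension, and let $1\le\beta\le\Gamma$. Suppose that $|\nabla H|$, $|\widehat\nabla H|$ and $\|\nabla^2H\|$ are at most $\Gamma$ within distance $2/\Gamma$ of a Borel set $\mathcal K$. Suppose that, with probability at least $1-\delta$, the diffusion lies in $\mathcal K$ at all times $k\eta$, $0\le k\le N$.*

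*If $T=N\eta\ge1$ and $T\eta\le\Gamma^{-9}$, then the $N$th noisy SGD iterate, started from the same law, is within $O(\delta+1/\Gamma)$ of $\rho_T$ in total variation. The implied constant is absolute.*

*Proof.* Let $\zeta$ be a $\Gamma$-Lipschitz cutoff with values in $[0,1]$, equal to $1$ within $1/\Gamma$ of $\mathcal K$ and to $0$ beyond $2/\Gamma$. The field $b=\zeta\nabla H$ is bounded by $\Gamma$ and is $2\Gamma^2$-Lipschitz. We compare the laws of whole sequences observed at the times $k\eta$.

First replace the drift by $-b$. By Doob's inequality for fourth moments, the noise moves the diffusion by more than $1/(2\Gamma)$ within some step with probability $O(N\eta^2\Gamma^6)$. The drift contributes at most $\Gamma\eta\le1/(2\Gamma)$ per step while $\zeta=1$. So the two diffusions coincide except with probability $\delta+O(\Gamma^{-3})$.

Next freeze the drift at the start of each step. By Girsanov's theorem, the relative entropy between the two path laws is
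$$\frac\beta4\int_0^T\mathbb E\big|b(\theta_t)-b(\theta_{\eta\lfloor t/\eta\rfloor})\big|^2dt=O\big(\beta T\Gamma^4(\Gamma^2\eta^2+\Gamma\eta/\beta)\big)=O(\Gamma^{-2}).$$

Finally replace $b$ by $\zeta\widehat\nabla H$. The error $e$ is conditionally centered, and $|e|\le2\Gamma$. Let $e'$ be a conditionally independent copy. The $\chi^2$-divergence of the new transition from the Gaussian one is
$$\mathbb E\exp(\beta\eta\,e\cdot e'/2)-1\le4\Gamma^6\eta^2,$$
because $\exp(x)\le1+x+x^2$ for $|x|\le1$. By the chain rule, the total relative entropy is $O(\Gamma^{-3})$.

Pinsker's inequality puts the last process within $\delta+O(1/\Gamma)$ of the sampled diffusion. It therefore stays in $\mathcal K$ except with probability $O(\delta+1/\Gamma)$. While it does, it coincides with noisy SGD. $\square$

*Proof of Theorem 2.* Here $T=N\eta=d^{4\ell+7}$. By (6) and (7), some $t\in[T-T/d,T]$ satisfies
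$$\int|\nabla\sqrt{h_t}|^2d\pi\le\beta^2d/T.$$
Lemma 2 with $\psi=\sqrt{h_t}$ gives $\rho_t(\mathcal B)\le Cd^{-1/4}$. Lemma 3 gives $\rho_T(\mathcal B)\le\rho_t(\mathcal B)+C\beta/d$. Since $\beta\ge\log d$, Lemma 1 gives $\rho_T(G_8^c)\le C/d$. This proves the theorem for the diffusion.

Now take $\mathcal K=G_a$, with $a$ a constant so large that Lemma 1 yields $(N+1)\sup_t\rho_t(G_a^c)\le C/d$. Within distance $2/d$ of $G_a$, the quantities $\|V\|_1$, $|u_i|$, $|W_i|$ and $\kappa_0|z_i|$ are bounded by constants. So are all entries of $\nabla H$, $\widehat\nabla H$ and $\nabla^2H$. As $T\eta=d^{-10}$, Lemma 4 applies with $\Gamma=Cd$. $\square$

### A.3 Proof of Theorem 3

(a) Since $F(0)\le1$, it suffices to consider $V'$ with $F(V')+2\lambda\|V'\|_0\le1$. Let $A'=\operatorname{supp}V'$. Then $|A\triangle A'|\le9/\lambda\le\ell$. The penalty is convex and $0\le L\le1$, so $F\le F(V)+2$ on the segment from $V$ to $V'$. Hence (3) holds. Adding $\lambda|A\cap A'|$ to both sides gives (4).

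To bound the infimum we use Maurey's argument. Let $V^*$ minimize $F$, so that $\sum_{i\ge1}|V_i^*|\le1/(2\kappa)$ and $|V_0^*|\le\kappa^{-1/2}$. Put $\delta=\sqrt\lambda$. Independently for each $i\ge1$ with $0<|V_i^*|<\delta$, replace $V_i^*$ by $\delta V_i^*/|V_i^*|$ with probability $|V_i^*|/\delta$, and by zero otherwise.

The resulting $V'$ has the same expected penalty, and $\mathbb E\|V'\|_0\le1/(2\kappa\delta)$. Each replacement is unbiased and has variance at most $\delta|V_i^*|$. Make the replacements one at a time. By independence, every intermediate vector $\tilde V$ satisfies
$$\mathbb Ee^{\|\tilde V\|_1}\le e^{(e-1)\|V^*\|_1}.$$
By Taylor's theorem, replacement $i$ raises the expected loss by at most $mM\,\mathbb E(2+\|\tilde V\|_1)^q\,\delta|V_i^*|$. Summing gives
$$\mathbb E\big[F(V')+2\lambda\|V'\|_0\big]\le\min F+O(\delta)+\frac\lambda{\kappa\delta},$$
with a constant independent of $\lambda$ and $d$.

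(b) For $|S|=s$, let $L_S(V)=1-\chi(4|V-\mathbf 1_S|^2)$. These losses satisfy Assumption 1 with $q=0$ and an absolute $M$. Each equals $1$ outside the ball of radius $\frac12$ about $\mathbf 1_S$, and these balls are disjoint.

Taking $V'=\mathbf 1_S$ bounds the right side of (4) by $\frac14+\frac14+\frac1{16}<1$. So a successful output lies in the ball of $S$. Choose $S$ uniformly. Until the algorithm queries that ball, it behaves as it would on the constant loss $1$. With $k$ queries and one output, it therefore succeeds with probability at most $(k+1)/\binom ds$. $\square$

### A.4 Proof of Theorem 4

(a) Until $|V-e_1|<\frac12$, the iterates coincide with those for the constant loss. At any fixed step, the latter have independent $\mathcal N(0,\sigma^2)$ coordinates for some $\sigma\ge0$. We bound the probability of lying in the ball uniformly in $\sigma$. The case $\sigma=0$ is trivial.

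A standard Gaussian $g$ has $\mathbb E|g|^{-1/2}<\infty$. By Markov's inequality, there is an absolute $\alpha>0$ with $\Pr(|V_i|\ge(\alpha\sigma)^D)\ge\frac12$.

Suppose $(\alpha\sigma)^{2D}\ge1/d$. By Hoeffding's inequality, except with probability $C_1e^{-c_1d}$, at least $d/4$ indices $i\ge2$ have $V_i^2\ge1/d$. Then $V$ is outside the ball.

Otherwise $\sigma^2<\alpha^{-2}d^{-1/D}$. Lying in the ball requires $|V_1|>\frac12$, and so $\sum_ju_{1j}^2\ge D/4$ by the AM–GM inequality. Since $\mathbb Ee^{g^2/4}=\sqrt2$, this has probability at most
$$2^{D/2}e^{-D/(16\sigma^2)}\le\exp\big(D-\alpha^2Dd^{1/D}/16\big).$$
A union bound over the steps completes the proof.

(b) Now $\gamma$ has independent $\mathcal N(0,\frac14)$ coordinates, so $\mathbb E_\gamma|V_i|\le2^{-D}\le d^{-3}$. We first prove both conclusions under $\pi=e^{-\beta L}\gamma/\mathcal Z$.

Let $\|V'\|_\infty\le B$ and $s=\|V'\|_0$. By comparison with $V'=0$, we may assume $s\le1/\lambda$. For $i\in\operatorname{supp}V'$, require $u_{i2},\dots,u_{iD}\in[1,2]$. Given this, $|V_i-V_i'|\le1/d$ holds for $u_{i1}$ in a subinterval of $[-B-1,B+1]$ of length at least $d^{-4}$. Together these events have probability at least $d^{-C_3}$, for an absolute $C_3$ and large $d$.

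The entries outside the support have total absolute value at most $1/d$ with probability at least $\frac12$. Therefore
$$\mathcal Z\ge c\,d^{-C_3s}e^{-\beta L(V')},\qquad\text{so}\qquad \pi\big(L>L(V')+\lambda(C_3s+1)\big)\le C/d.$$
Apply this to a $V'$ within $\lambda$ of the infimum.

Under $\gamma$, the probability that at least $K$ entries exceed $d^{-3/2}$ is at most $d^{-K/2}$. Since $\pi\le e^\beta\gamma$, the choice $K=\lceil2/\lambda\rceil+2$ gives the sparsity claim.

Next, $\beta L$ has oscillation at most $\beta$. Comparison with the Gaussian Poincaré inequality (the Holley–Stroock argument) shows that the diffusion has spectral gap at least $4e^{-\beta}/\beta$. Start it from $\gamma$, whose density with respect to $\pi$ is at most $\mathcal Ze^\beta\le e^\beta$. At time $T=d^{1/\lambda+1}$, its total variation distance from $\pi$ is at most $e^{\beta-4d/\beta}$. Also, $\rho_t\le e^\beta\gamma$ for all $t$.

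Finally, let $\mathcal K=\{\max_i\sum_ju_{ij}^2\le aD/\lambda\}$ with $a\ge1$. Since $4\log d\le D\le5\log d$,
$$\rho_t(\mathcal K^c)\le e^\beta d\,2^{D/2}e^{-aD/\lambda}\le d^{(4-4a)/\lambda}.$$
Within distance $1$ of $\mathcal K$, every partial product of the factors of $V_i$ has absolute value at most
$$\prod_j(1+u_{ij}^2)^{1/2}\le(1+4a/\lambda)^{D/2}.$$
So the derivative bounds of Lemma 4 hold with $\Gamma=d^2(1+4a/\lambda)^D$. Take $N=\lceil T^2\Gamma^9\rceil$ and $\eta=T/N$. Then
$$N\le d^{(23+45\log(1+4a))/\lambda}.$$
For a large absolute $a$, we have $(N+1)\sup_t\rho_t(\mathcal K^c)\le1/d$, and Lemma 4 finishes the proof. $\square$

### A.5 Proof of Theorem 5

For every sample, Assumption 1 holds with $q=2$ and with $M$ depending only on $m$. So Theorem 2 applies conditionally on the data. Put $\varepsilon=\lambda/40$ and $K=\lceil8/\lambda\rceil+\ell$, and write $\operatorname{pen}=F-L$.

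The $\Lambda$-Lipschitz functions $[-1,1]^s\to[-1,1]$ form a compact set in the uniform norm for each $s\le K$, and $\tanh$ networks are dense in the continuous functions. Hence there are $m_0,B_0$, depending only on $K,\Lambda,\varepsilon$, with the following property. Each such function is uniformly within $\varepsilon$ of a network on the same variables with $m_0$ neurons and penalty at most $\kappa B_0$. Choose
$$\kappa\le\varepsilon/B_0,\qquad m\ge\max\{m_0,\ 8m_0^2/(\kappa\varepsilon^2)\}.$$

The parameters with $\|V\|_0\le K$ and $\operatorname{pen}(V)\le9$ lie in at most $(d+1)^K$ bounded sets of bounded dimension. On each, the loss of one sample is bounded and Lipschitz, uniformly in the sample. A finite net and Hoeffding's inequality show that, for $n\ge C\log d$, with high probability,
$$|L(V)-R(f_V)|\le\varepsilon\quad\text{for all such }V.\tag{12}$$

Assume (12) and the conclusion of Theorem 2, and write $f=f_V$. Suppose (5) fails for $A'$ and $g$. Then
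$$(R(g)-R(f))_+\le\ell\lambda-3\lambda/4.\tag{13}$$
Let $\tilde g$ be the approximating network for $g$. Since $\kappa|a|^2\le8$, the $m_0$ smallest output weights of $f$ have total absolute value at most $m_0\sqrt{8/(\kappa m)}\le\varepsilon$. Move the parameters linearly through the following steps.

1. Shrink these $m_0$ output weights to zero. Then shrink the input weights and biases of the same neurons to zero.
2. Give these neurons the input weights and biases of $\tilde g$.
3. Move all output weights to those of $\tilde g$, which are zero on the other neurons.
4. Shrink the input weights and biases of the other neurons to zero.

The path is supported in $A\cup A'$, and its endpoint $V'$ is supported in $A'$. Its penalty never exceeds $\operatorname{pen}(V)+\varepsilon$, so (12) applies along it.

The function computed along the path is always uniformly within $\varepsilon$ of a convex combination of $f$ and $g$. At the endpoint it is within $\varepsilon$ of $g$. The risk is convex and $R(f),R(g)\le9$, so this error adds at most $7\varepsilon$ to the risk. Using (12) twice,
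$$F\le F(V)+(R(g)-R(f))_++10\varepsilon\quad\text{along the path},$$
$$F(V')\le F(V)+R(g)-R(f)+10\varepsilon.$$
Since $10\varepsilon=\l/4$ with $\l=\lambda$, inequality (13) shows that the path is admissible in Theorem 2. Substituting the bound on $F(V')$ into (3) gives (5), a contradiction. $\square$

### A.6 Proofs of the Corollaries

*Corollary 1.* Every function $\{-1,0,1\}^{A'}\to[-1,1]$ extends to a $2$-Lipschitz function from the cube to $[-1,1]$. So (5) applies to all conditional expectations of $y$. Also, $R(f_V)\ge R(A)\ge R(f^*)$.

If $A\not\supseteq S$, take $A'=A\cup J$. Then (5) gives $\Delta\le2\ell\lambda+3\lambda/4<3\ell\lambda$, a contradiction. Hence $A\supseteq S$.

If $i\in A\setminus S$, take $A'=A\setminus\{i\}$ and $g=f^*$. Then (5) gives $\lambda\le3\lambda/4$, again a contradiction. Hence $A=S$. Taking $A'=A$ and $g=f^*$ gives the risk bound. $\square$

*Corollary 2.* All activations and the first two derivatives of $\tanh$ are bounded by $1$. The incoming weights of each neuron have total absolute value at most $\|V\|_1$. Induction over the layers gives Assumption 1 for both the empirical and the population loss, with $M,q$ depending only on the depth.

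Apply the sparsification in Appendix A.3 to the population objective $F_{\rm pop}$. Together with a comparison with zero, it gives a $V'$ with
$$F_{\rm pop}(V')+2\lambda\|V'\|_0\le\min\{1,\ \min F_{\rm pop}+C_0\sqrt\lambda\}.$$
Both $V'$ and the output have bounded norm and $O(1/\lambda)$ nonzero entries. As in (12), the empirical and population losses agree to within $\lambda$ on all such vectors, with high probability, once $n\ge C\log d$. Inequality (4), with $\lambda$ a small multiple of $\varepsilon^2$, completes the proof. $\square$
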